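# Beating Exhaustive Search on Arbitrary Networks in Public Goods Games with Structured Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate how fast pure Nash equilibria and welfare-optimal profiles can be computed in binary networked public goods games with $n$ players. We leave the network arbitrary and restrict the payoffs instead. Call the VC-dimension of the translates of a set of integers its *dimension*. We give randomized $O^*((2-\varepsilon)^n)$-time algorithms for equilibria when the best-response sets have bounded dimension, and for egalitarian welfare when the superlevel sets of the externality functions have bounded dimension. We obtain the same bound for utilitarian welfare when each externality function has boundedly many affine pieces and all coefficients and costs are polynomially bounded integers. Here $\varepsilon>0$ depends only on these bounds. If the externality functions are constant beyond a fixed point, the recent subexponential algorithms for 3-SAT make all three problems subexponential, again with polynomially bounded integers for utilitarian welfare. We also show that a base below 2 for unrestricted payoffs would give one for systems of arbitrary constraints of arity at most $\frac16\log n$ and total arity $o(n\log n)$.

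## 1 Introduction

In a binary networked public goods game (BNPG), each vertex of a network is a player who chooses whether to pay for a public good. Her benefit is given by her externality function, applied to the number of investors in her closed neighborhood. She may, for example, be protected from a disease once a personal threshold of her contacts is vaccinated, or she may gain from every contribution up to a personal cap.

Continuing the work of Yu et al. (2020), Yang and Wang (2020) considered three tasks: finding a pure-strategy Nash equilibrium (PSNE), maximizing utilitarian welfare, and maximizing egalitarian welfare. They proved NP-hardness and gave polynomial-time algorithms for tree-like networks. On other networks, the obvious method is to try all $2^n$ profiles. We ask when this can be avoided *without any assumption on the network*. The recent subexponential algorithms for 3-SAT do not directly answer the question, because a network can have $\Theta(n^2)$ edges.

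Our answer uses the *dimension* of a set $S$ of integers, which is the VC-dimension of the family of translates of $S$. Intervals, arithmetic progressions and Sidon sets have dimension at most 2, however large they are. We prove the following.

- A PSNE can be computed in randomized time $O^*((2-\varepsilon)^n)$ if the best-response sets have bounded dimension. The same holds for egalitarian welfare if the superlevel sets of the externality functions have bounded dimension (Theorem 3).
- Utilitarian welfare can be maximized exactly in randomized time $O^*((2-\varepsilon)^n)$ if each externality function is affine on boundedly many sets of bounded dimension, and all coefficients and costs are polynomially bounded integers (Theorem 4). This covers thresholds, caps and ramps with arbitrary player-specific breakpoints.
- Both results follow from one algorithm for maximizing sums of linearly many gated affine functions (Theorem 2). It also breaks the $2^n$ barrier for $(\sigma,\rho)$-domination whenever $\sigma$ and $\rho$ have bounded dimension.
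- If the externality functions are constant beyond a fixed point, all three problems can be solved in time $O^*(2^{\delta n})$ for every $\delta>0$, with polynomially bounded integers for utilitarian welfare (Theorem 5). Only this result uses the new 3-SAT algorithms.

The constants $\varepsilon$ are very small, and Theorem 2 uses exponential space. We do not obtain a base below 2 for unrestricted payoffs. Theorem 1 shows what such an algorithm would have to accomplish.

**Related Works.** Maiti and Dey (2022) studied the parameterized complexity of equilibria in BNPGs, and Gilboa (2024) classified finite best-response patterns. Equilibrium and egalitarian conditions are vertex-specific versions of Telle's (1994) $(\sigma,\rho)$-domination. Fomin et al. (2009, 2011) beat $2^n$ for several special pairs $(\sigma,\rho)$, including singletons and some arithmetic sequences. The closest result is due to Kozma and Tan (2025), who did so for all intervals by orthogonal range searching, and asked whether other data structures can extend their approach. Our results contain the interval case, with a worse constant. They also allow arbitrary sets of bounded dimension and weighted sums in place of conjunctions.

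In satisfiability, bases below 2 were obtained for depth-two threshold circuits with linearly many wires (Impagliazzo, Paturi, and Schneider 2013) and for conjunctions of linearly many inequalities (Impagliazzo et al. 2014). Theorem 2 applies in particular to depth-two threshold circuits with linearly many *gates* and polynomially bounded weights. Lagerkvist and Wahlström (2018) studied which constraint languages admit such improvements.

Our algorithm follows the polynomial method of Abboud, Williams, and Yu (2015), with two additional ingredients. The first is a decomposition of relations of bounded VC-dimension into rectangles that behaves well under products. It adapts Dudley's (1978) chaining argument. The second is a probabilistic polynomial for weighted sums. It extends the sampling-and-interpolation idea of Alman and Williams (2015) from one count to many; see also Alman, Chan, and Williams (2016). The branching in Theorem 5 is a variant of Schuler's (2005) width reduction.

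## 2 Preliminaries

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $O^*$ hides factors polynomial in the input size. Randomized algorithms err with probability at most $2^{-n}$.

A BNPG consists of an undirected graph $G=(V,E)$ on $n$ players and, for each player $v$, a cost $c(v)\ge0$ and an externality function $g_v:\{0,\dots,|N[v]|\}\to\mathbb Q_{\ge0}$ given as a table. Here $N[v]$ is the closed neighborhood of $v$. A profile is a vector $\mathbf x\in\{0,1\}^V$, where $x_v=1$ means that $v$ invests. We write $\mathbf x(A)=\sum_{u\in A}x_u$ and $s_v=\mathbf x(N[v])$. The payoff of $v$ is
$$\mu(v,\mathbf x)=g_v(s_v)-c(v)x_v .$$

**Nash equilibria.** The *best-response sets* of $v$ are
$$
\begin{aligned}
S_v^1&=\{s: 1\le s\le |N[v]|,\ g_v(s)-c(v)\ge g_v(s-1)\},\\
S_v^0&=\{s: 0\le s<|N[v]|,\ g_v(s)\ge g_v(s+1)-c(v)\}.
\end{aligned}
$$
A profile is a PSNE if and only if $s_v\in S_v^{x_v}$ for every $v$.

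**Social welfare.** The utilitarian social welfare (USW) of $\mathbf x$ is $\sum_v\mu(v,\mathbf x)$. Its egalitarian social welfare (ESW) is $\min_v\mu(v,\mathbf x)$.

**Problem formulation.** As in Yang and Wang (2020), PSNEC asks for a PSNE or the answer that none exists. USWC and ESWC ask for a profile of maximum USW and maximum ESW, respectively.

**Some known results.** A family $\mathcal F$ of sets *shatters* a set $C$ if every subset of $C$ equals $C\cap F$ for some $F\in\mathcal F$. Its *VC-dimension* is the largest size of a shattered set. Besides Hoeffding's inequality, we use three facts.

**Fact 1** (Haussler 1995). *Let $\mathcal F$ be a family of subsets of a nonempty finite set $B$, of VC-dimension at most $k$, and let $0<\eta\le1$. If any two members differ in more than $\eta|B|$ elements, then $|\mathcal F|\le e(k+1)(2e/\eta)^k$.*

**Fact 2** (Coppersmith 1982; see Abboud, Williams, and Yu 2015). *If $r\le M^{0.1}$, an $M\times r$ matrix and an $r\times M$ matrix over $\mathbb F_2$ can be multiplied in time $M^2(\log M)^{O(1)}$.*

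**Fact 3** (arXiv:2612.34699, Corollary 2). *For every $\delta>0$, 3-SAT on $n$ variables can be solved in time $O(2^{\delta n})$.*

The source of Fact 3 credits the first such algorithms to preprints by OpenAI and by Anthropic from October 2026.

## 3 Games with Unrestricted Payoffs

We first explain why we restrict the payoffs. A player sees only an unweighted count of her neighbors. Nevertheless, after subexponentially many guesses, this count can reveal the individual actions of $\Theta(\log n)$ other players.

**Theorem 1.** *Suppose that one of PSNEC, USWC and ESWC can be solved in time $O^*(2^{\alpha n})$ on all games. Consider systems of Boolean constraints on $n$ variables, given by truth tables, in which each arity is at most $\frac16\log n$ and the arities sum to $o(n\log n)$. Satisfiability of such systems can be decided in time $2^{\alpha n+o(n)}$.*

*Proof.* Greedily merge the constraints into $o(n)$ constraints of arity at most $\frac13\log n$. At most $n/\log n$ variables occur in more than $\log^2n$ constraints, and we try all their values. Each remaining variable shares a constraint with at most $\log^3n$ others. We can therefore color the remaining variables with at most $\log^3n+1$ colors so that the variables of each constraint have distinct colors.

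Take a prime $p\ge\sqrt n$ with $p=O(\sqrt n)$, and inject each color class into its own copy of $\mathbb F_p^2$. Let $K=\lfloor n^{1/3}\rfloor$. A *line* is the set of variables of one color on an affine line with slope in $\{0,\dots,K-1\}$. There are $O(n^{5/6}\log^3n)$ lines. We try all $2^{o(n)}$ ways of prescribing the number of ones on every line.

For a variable $u$ and $j\le K$, let $P_j(u)$ be the union of the lines through $u$ with slopes $0,\dots,j-1$, with $u$ removed. These lines meet only in $u$. Hence every assignment with the prescribed line sums satisfies
$$\mathbf x(P_j(u))=t_j(u)-jx_u$$
for a known integer $t_j(u)$. For a constraint on $u_0,\dots,u_{a-1}$, let $A=\bigcup_i P_{2^i}(u_i)$. This union is disjoint because the colors differ, so
$$\mathbf x(A)=\sum_i t_{2^i}(u_i)-\sum_i2^ix_{u_i}.$$
This number determines all the $x_{u_i}$. The constraint is thus equivalent to a test of the form $\mathbf x(A)\in S$. The prescribed line sums are tests of the same form. It remains to decide, in each of $2^{o(n)}$ trials, whether $o(n)$ tests can be passed simultaneously.

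For each variable, create a player with cost 0 and constant externality 1. For each test, create a player $z$ adjacent to $A$.

For USWC and ESWC, let $c(z)=1$ and let $g_z$ be the indicator function of $S$. All payoffs are at most 1. They all equal 1 if and only if no test player invests and every test is passed.

For PSNEC, any strict rule based on the number of investing open neighbors can be realized with cost 1 and externality increments in $\{0,2\}$. Let $z$ invest exactly when this number lies outside $S$. Add two private players $z',z''$ that form a triangle with $z$. Player $z'$ invests if and only if exactly one of her neighbors does, and $z''$ invests if and only if both do.

If $x_z=1$, these rules require $x_{z'}=1-x_{z''}$ and $x_{z''}=x_{z'}$, which is impossible. If $x_z=0$, they hold exactly when $x_{z'}=x_{z''}=0$, and then $z$ is best-responding exactly when her test is passed.

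In all cases the game has at most $n+o(n)$ players, which proves the theorem. ∎

Theorem 1 is a reduction and not a lower bound. We know of no algorithm with base below 2 for these systems.

## 4 Games with Bounded Dimension

The sets used above can encode arbitrary truth tables. The following notion excludes this.

The *dimension* of a finite set $S\subseteq\mathbb Z$ is the VC-dimension of $\{S+a:a\in\mathbb Z\}$. Here are some examples.

- A union of $r$ intervals has dimension at most $2r$, since it cannot pick out exactly the odd-numbered points among $2r+1$ ordered points.
- An arithmetic progression has dimension at most 2, since a shattered set lies in one residue class, on which the translates act as intervals.
- A Sidon set (one whose nonzero differences are distinct, such as a set of powers of two) has dimension at most 2, since two distinct translates share at most one point.
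- Every subset of $\{0,\dots,n\}$ has dimension at most $\log(2n+2)$, since a shattered set has diameter at most $n$ and so meets at most $2n+1$ translates.

By the Sauer–Shelah lemma, bounded dimension is preserved by boundedly many unions, intersections and set differences.

A *$k$-gated sum* is a function on $\{0,1\}^n$ of the form
$$F(\mathbf x)=\sum_{i=1}^m \mathbf 1_{S_i}(L_i(\mathbf x))\cdot M_i(\mathbf x),\qquad m\le kn .$$
Each $S_i\subseteq\{-n^k,\dots,n^k\}$ is an explicitly listed set of dimension at most $k$. Each $L_i$ and $M_i$ is an affine function with integer coefficients whose absolute values, including that of the constant term, sum to at most $n^k$. All these functions may depend on all variables.

**Theorem 2.** *For every integer $k$ with $2\le k\le\log^2n$, a maximizer of a $k$-gated sum can be found in randomized time $O(2^{\,n-\Omega(n/k^{17})})$.*

We may assume that $n$ is large and even and that $m=kn$. Call a quantity *negligible* if it is $2^{O(n^{2/3})}$. Negligible factors, such as $n^{O(k)}$, do not affect the claimed bound, and we omit them from running times until the end of the proof.

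Split the variables into two halves and write $\mathbf x=(x,y)\in X\times Y$, where $|X|=|Y|=N=2^{n/2}$. Then
$$F(x,y)=\sum_{i=1}^m R_i(x,y)\bigl(a_i(x)+b_i(y)\bigr),\tag{1}$$
where $R_i(x,y)=\mathbf 1_{S_i}(L_i(x,y))$ and $a_i(x),b_i(y)$ are integers of absolute value at most $n^k$. The rows $\{y:R_i(x,y)=1\}$ are preimages of translates of $S_i$ under a single map. They therefore form a family of VC-dimension at most $k$.

A *rectangle* is a set $Z=A\times B\subseteq X\times Y$. Put $\theta=2k/(2k+1)$. The first lemma writes each $R_i$ as a sum of rectangles. It bounds the sum of the $\theta$-th powers of their areas, although their number need not be bounded.

**Lemma 1.** *For every $i$ and every rectangle $Z$, one can find in time $N$ rectangles $Z_1,Z_2,\ldots\subseteq Z$ such that*
$$R_i\cdot\mathbf 1_Z\equiv\sum_h\mathbf 1_{Z_h}\pmod 2
\qquad\text{and}\qquad
\sum_h|Z_h|^\theta\le32\,|Z|^\theta .$$

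*Proof.* Let $Z=A\times B$ be nonempty. The row of $x\in A$ is $\{y\in B:R_i(x,y)=1\}$. The distance between rows $C,C'$ is $|C\triangle C'|/|B|$.

For $0\le j\le n$, choose a maximal family $\mathcal N_j$ of rows with pairwise distances greater than $2^{-j}$. Then $\mathcal N_0$ consists of one row $C_0$, and $\mathcal N_n$ contains every row. By maximality, each $C\in\mathcal N_j$ with $j\ge1$ has a parent $\pi_j(C)\in\mathcal N_{j-1}$ at distance at most $2^{1-j}$.

Starting from the row of $x$ in $\mathcal N_n$ and following parents gives a chain that ends in $C_0$. Let $A_{j,C}$ be the set of $x\in A$ whose chain contains $C$ at level $j$. We take the rectangle $A\times C_0$ and all rectangles
$$A_{j,C}\times\bigl(C\triangle\pi_j(C)\bigr),\qquad 1\le j\le n,\quad C\in\mathcal N_j .$$
The symmetric differences telescope along each chain, which proves the congruence.

For fixed $j$, the sets $A_{j,C}$ partition $A$. By concavity,
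$$\sum_C|A_{j,C}|^\theta\le|\mathcal N_j|^{1-\theta}|A|^\theta .$$
Since $e(k+1)(2e)^k\le4^{2k+1}$, Fact 1 gives $|\mathcal N_j|^{1-\theta}\le4\cdot2^{jk/(2k+1)}$. The contribution of level $j$ is therefore at most
$$4\cdot2^{jk/(2k+1)}\cdot2^{(1-j)\theta}|Z|^\theta\le8\cdot2^{-j/3}|Z|^\theta .$$
The bound follows from $1+8\sum_{j\ge1}2^{-j/3}<32$.

There are only $n^{O(k)}$ distinct rows and columns. After grouping equal ones, the families $\mathcal N_j$ can be constructed greedily within the stated time. ∎

Because $\theta<1$, iterating Lemma 1 produces few large rectangles, while the small ones have little total area.

**Lemma 2.** *Let $I\subseteq[m]$ with $|I|\le t$, and let $0<\tau<1$. Over $\mathbb F_2$, the matrix $\prod_{i\in I}R_i$ is the sum of at most $32^t/\tau$ indicators of rectangles and a matrix with at most $32^t\tau^{1-\theta}N^2$ nonzero entries. The rectangles and these entries can be listed in time $32^t(N/\tau+\tau^{1-\theta}N^2)$.*

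*Proof.* Let $I=\{i_1,\dots,i_q\}$. We maintain the product as a sum of terms $(Z,j)$, where $(Z,j)$ denotes $\mathbf 1_Z\prod_{h>j}R_{i_h}$. Initially the only term is $(X\times Y,0)$. Call $Z$ *large* if $|Z|\ge\tau N^2$. For $j=0,\dots,q-1$, apply Lemma 1 with $R_{i_{j+1}}$ to each term $(Z,j)$ with large $Z$, and replace it by the terms $(Z_h,j+1)$.

Each round multiplies $\sum|Z|^\theta$ by at most 32, so this sum never exceeds $32^tN^{2\theta}$. In every round there are thus at most $32^t\tau^{-\theta}\le32^t/\tau$ large rectangles. At the end, each term with a large rectangle has $j=q$ and is just the indicator of that rectangle. The other rectangles have total area at most
$$(\tau N^2)^{1-\theta}\sum|Z|^\theta\le32^t\tau^{1-\theta}N^2 .$$
We evaluate their terms entry by entry. ∎

Lemma 2 is useful only for products of a small fraction of the $R_i$. We next express a weighted sum through such products. Set
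$$\ell=(3000k^2)^2,\qquad \lambda=\sum_{j\le m/\ell}\binom mj .$$

**Lemma 3.** *There is $\gamma=\Theta(k^{-17})$, with $\gamma\le1/10$, for which the following holds. Given $T\in\mathbb Z$ and $w\in\mathbb Z^m$ with all $|w_i|\le n^k$, one can sample in time $\lambda^2$ the coefficients of a multilinear polynomial $P$ over $\mathbb F_2$ of degree at most $m/\ell$ such that, for every $z\in\{0,1\}^m$,*
$$\Pr\bigl[P(z)\ne\mathbf 1_{\{T\}}(w\cdot z)\bigr]\le2^{-\gamma n}.$$

*Proof.* We reduce the weighted sum to a few counts, estimate them by sampling, and interpolate near the estimate.

*Counts.* Write each $|w_i|$ with $D=2k+1$ digits in base $\lceil\sqrt m\rceil$, and give the digits the sign of $w_i$. For each position and each nonzero signed digit, form a *bucket* of the indices having that digit in that position. There are $b\le2D\lceil\sqrt m\rceil$ buckets, and each index lies in at most $D$ of them. Note that $(m+1)^b$ is negligible.

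Let $u(z)\in\mathbb Z^b$ list the sums of $z$ over the buckets. Then $w\cdot z=\beta\cdot u(z)$ for an integer vector $\beta$ determined by the positions and digits.

*Sampling.* Put each index into a set $J$ independently with probability $1/(4\ell)$, and let $\xi_i$ indicate that $i\in J$. By Hoeffding's inequality, $|J|>m/(2\ell)$ has probability at most $\exp(-m/(8\ell^2))$. In that case we output $P=0$.

Define the estimate $\hat u=4\ell\cdot u(\xi_1z_1,\dots,\xi_mz_m)$, and put $r=m/(4\ell)$. Fix $z$ and a vector in $\{-1,1\}^b$. The inner product of this vector with $\hat u-u(z)$ has the form
$$\sum_i(4\ell\xi_i-1)z_ih_i,\qquad |h_i|\le D .$$
The summands are independent, have mean zero, and each lies in an interval of length at most $4\ell D$. Hoeffding's inequality and a union bound over the sign vectors give
$$\Pr\bigl[\|\hat u-u(z)\|_1>r\bigr]\le2^b\exp\!\Bigl(-\frac m{128\,\ell^4D^2}\Bigr).$$
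The two failure probabilities sum to $2^{-\Omega(n/k^{17})}$, which defines $\gamma$.

*Interpolation.* Enumerate the integers as $\nu_0,\nu_1,\ldots=0,1,-1,2,-2,\ldots$ and let
$$\varphi_j(s)=\frac1{j!}\prod_{i<j}(s-\nu_i).$$
For $j\geq1$, the numbers $\nu_0,\dots,\nu_{j-1}$ form a block of consecutive integers, and $\nu_j$ is adjacent to this block. Hence each $\varphi_j$ is integer-valued, vanishes at $\nu_i$ for $i<j$, and equals $\pm1$ at $\nu_j$.

Let $\mathcal K$ be the set of nonnegative integer vectors $\kappa$ of length $b$ with $\sum_j\kappa_j\le2r$. For a fixed $\hat u$ and each $\kappa\in\mathcal K$, define a polynomial and a point by
$$\Phi_\kappa(u)=\prod_{j=1}^b\varphi_{\kappa_j}(u_j-\hat u_j),
\qquad
p_\kappa=\hat u+(\nu_{\kappa_1},\dots,\nu_{\kappa_b}).$$
We have $\Phi_\kappa(p_\kappa)=\pm1$, and $\Phi_\kappa(p_{\kappa'})=0$ unless $\kappa'\ge\kappa$ coordinatewise. The evaluation matrix is therefore triangular in a suitable order and invertible modulo 2. Thus some sum of the $\Phi_\kappa$ agrees modulo 2 with $\mathbf 1_{\{T\}}(\beta\cdot u)$ at all points $p_\kappa$.

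An integer $s$ has index at most $2|s|$ in our enumeration. So the points $p_\kappa$ include every integer point within $\ell_1$-distance $r$ of $\hat u$.

Substitute $u=u(z)$ into this sum. The result has degree at most $2r$ and is integer-valued on $\{0,1\}^m$. By Möbius inversion, its multilinear form has integer coefficients. Reducing them modulo 2 gives a polynomial of degree at most $2r$ that is correct whenever $\|\hat u-u(z)\|_1\le r$.

*The polynomial.* The estimate $\hat u$ depends only on the restriction $\zeta$ of $z$ to $J$. Let $P_\zeta$ be the polynomial just constructed for this estimate. Let $P$ be the multilinear form of
$$\sum_{\zeta\in\{0,1\}^J}P_\zeta(z)\prod_{i\in J}(1+z_i+\zeta_i).$$
Its degree is at most $2r+|J|\le m/\ell$, and it is correct outside the two failure events.

At any point, only one value of $\zeta$ contributes. Evaluating $P$ there amounts to solving a linear system of size $|\mathcal K|\le(m+1)^b$, which takes negligible time. Möbius inversion recovers the coefficients of $P$ from its values at the $\lambda$ points with at most $m/\ell$ ones. ∎

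*Proof of Theorem 2.* Let $z(x,y)=(R_1(x,y),\dots,R_m(x,y))$. For integers $T,T'$, call $(x,y)$ *good* if
$$a(x)\cdot z(x,y)=T\quad\text{and}\quad b(y)\cdot z(x,y)=T'.$$
There are only $n^{O(k)}$ relevant choices of $(T,T')$. By (1), it suffices to find a good pair, if there is one, for each choice.

For each $x\in X$, sample $P_x$ from Lemma 3 with weights $a(x)$ and target $T$. For each $y\in Y$, sample $P'_y$ with weights $b(y)$ and target $T'$. Write $p_I(x)$ and $p'_{I'}(y)$ for their coefficients, and define over $\mathbb F_2$
$$Q(x,y)=P_x(z(x,y))\,P'_y(z(x,y))=\sum_{I,I'}p_I(x)\,p'_{I'}(y)\prod_{i\in I\cup I'}R_i(x,y).$$
For each fixed pair, $Q(x,y)$ indicates whether the pair is good, except with probability at most $2^{1-\gamma n}$.

The sum has $\lambda^2$ terms, each involving at most $t=2m/\ell$ of the $R_i$. Since $\lambda\le(e\ell)^{m/\ell}\le2^{2m/\sqrt\ell}$,
$$\lambda^2\,32^t\le2^{14m/\sqrt\ell}\le2^{n/(200k)}=N^{1/(100k)} .$$
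Apply Lemma 2 to every term with $\tau=N^{-1/20}$. As $k\ge2$, we have $\tau^{1-\theta}\le N^{-1/(50k)}$. Multiplication by $p_I(x)p'_{I'}(y)$ preserves rectangles and creates no new nonzero entries. We therefore obtain an explicit representation
$$Q(x,y)=\sum_{h\le N^{0.06}}f_h(x)f'_h(y)+E(x,y),\tag{2}$$
where $E$ has at most $N^{2-1/(100k)}$ nonzero entries. Constructing it takes time $N^{2-1/(100k)}$.

Partition $X$ and $Y$ into groups of size $s=2^{\lfloor\gamma n/4\rfloor}\le N^{0.05}$. Choose independent uniform bits $\omega(x)$ and $\omega'(y)$. For every pair of groups $(X',Y')$, compute
$$\sum_{x\in X'}\sum_{y\in Y'}\omega(x)\,\omega'(y)\,Q(x,y).\tag{3}$$
The contribution of $E$ is found by scanning its nonzero entries. For the rest of (2), first sum $\omega f_h$ and $\omega'f'_h$ within each group. What remains is one matrix product with outer dimensions $N/s$ and inner dimension at most $N^{0.06}\le(N/s)^{0.1}$. By Fact 2 it takes time $N^2/s^2$.

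Fix $(X',Y')$. The probability that $Q$ errs anywhere on $X'\times Y'$ is at most $s^2\,2^{1-\gamma n}\le1/32$. If $X'\times Y'$ has no good pair, (3) is thus 1 with probability at most $1/32$. If it has one, (3) is 1 with probability at least $1/4-1/32$, because a nonzero bilinear form over $\mathbb F_2$ is 1 on at least a quarter of its inputs.

Hence $O(n)$ independent repetitions distinguish the two cases, simultaneously for all pairs of groups and all $(T,T')$, with the required probability. We then search one positive pair of groups in time $s^2$. The total time is
$$N^{2-1/(100k)}+N^2/s^2\le2^{\,n-\Omega(n/k^{17})}.\qquad ∎$$

We now return to games. In the next two theorems the network is arbitrary, and the players may all be different.

**Theorem 3.** *For every constant $k$ there is $\varepsilon>0$ such that the following can be solved in randomized time $O^*((2-\varepsilon)^n)$:*

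1. *PSNEC, if all best-response sets have dimension at most $k$;*
2. *ESWC, if all sets $\{s:g_v(s)\ge q\}$, for $v\in V$ and $q\in\mathbb Q$, have dimension at most $k$.*

*Proof.* The number of best-responding players is the $O(k)$-gated sum
$$\sum_{v}\Bigl(\mathbf 1_{S^1_v}(s_v)\,x_v+\mathbf 1_{S^0_v}(s_v)\,(1-x_v)\Bigr).\tag{4}$$
It equals $n$ exactly at the PSNEs, so Theorem 2 proves the first claim.

The maximum ESW is one of the $O(n^2)$ numbers $g_v(s)$ and $g_v(s)-c(v)$. For each candidate $q$, replace $S_v^1$ in (4) by $\{s:g_v(s)\ge q+c(v)\}$ and $S_v^0$ by $\{s:g_v(s)\ge q\}$. The sum then equals $n$ exactly at the profiles of ESW at least $q$. ∎

**Theorem 4.** *For every constant $k\ge1$ there is $\varepsilon>0$ such that USWC can be solved in randomized time $O^*((2-\varepsilon)^n)$ on the following games. The domain of each $g_v$ comes with a partition into at most $k$ sets $S_{v,j}$ of dimension at most $k$, with*
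$$g_v(s)=a_vs^2+b_{v,j}\,s+d_{v,j}\qquad\text{for }s\in S_{v,j},$$
*and all these coefficients and all costs are integers of absolute value at most $n^k$.*

*Proof.* Since $\sum_va_vs_v^2=\sum_ux_u\sum_{v\in N[u]}a_vs_v$, the USW equals
$$\sum_{v,j}\mathbf 1_{S_{v,j}}(s_v)\,(b_{v,j}s_v+d_{v,j})+\sum_u\mathbf 1_{\{1\}}(x_u)\Bigl(\sum_{v\in N[u]}a_vs_v-c(u)\Bigr).$$
For $n\ge2$ this is a $(k+3)$-gated sum, and Theorem 2 applies. ∎

We record three consequences. The first needs no bound on the number of pieces or on the precision of the payoffs.

**Corollary 1.** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. If all externality functions are nondecreasing with values in $[0,1]$, a profile whose USW is within $\eta n$ of the maximum can be found in randomized time $O^*((2-\varepsilon)^n)$.*

*Proof.* Let $b=\lceil2/\eta\rceil$. Cap the costs at $n+1$. Round the externalities down and the costs up to multiples of $1/b$. In both the original and the rounded game, a profile in which a capped player invests has negative USW and is not optimal. On all other profiles, rounding lowers the USW by an amount between 0 and $\eta n$. Each rounded function is constant on at most $b+1$ intervals. Multiply all payoffs by $b$ and apply Theorem 4. ∎

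A *$(\sigma,\rho)$-set* of a graph is a vertex set $D$ such that the number of neighbors in $D$ lies in $\sigma$ for every vertex of $D$, and in $\rho$ for every other vertex.

**Corollary 2.** *If $\sigma,\rho\subseteq\{0,\dots,n\}$ have bounded dimension, a smallest or largest $(\sigma,\rho)$-set of an $n$-vertex graph can be found, if one exists, in randomized time $O^*((2-\varepsilon)^n)$.*

*Proof.* In (4), take $S_v^1=\sigma+1$ and $S_v^0=\rho$. Multiply the sum by $n+1$, subtract or add $\mathbf x(V)$, and apply Theorem 2. ∎

**Corollary 3.** *USWC can be solved in randomized time $O^*(2^{\,n-\Omega(n/\log^{17}n)})$ on all games whose externalities and costs are polynomially bounded integers.*

*Proof.* Write $g_v=\sum_j2^j\mathbf 1_{S_{v,j}}$ using the $O(\log n)$ binary digits of its values. Each $S_{v,j}\subseteq\{0,\dots,n\}$ has dimension $O(\log n)$. The USW is therefore an $O(\log n)$-gated sum. ∎

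## 5 Games with Saturating Externalities

In view of Fact 3, one may ask whether Theorem 3 can be made subexponential. That would give a subexponential algorithm for decoding arbitrary binary linear codes. Indeed, finding a vector of bounded weight with a given syndrome amounts to at most $n+1$ tests $\mathbf x(A)\in S$ in which $S$ is an arithmetic progression. The last step in the proof of Theorem 1 turns these tests into an ESWC instance with at most $2n+1$ players.

Subexponential time is attainable, however, when benefits stop changing after a fixed number of investors.

**Theorem 5.** *Fix an integer $r\ge1$ and $\delta>0$, and suppose that $g_v(s)=g_v(r)$ for all $v$ and all $s\ge r$ in the domain of $g_v$. Then PSNEC and ESWC can be solved in time $O^*(2^{\delta n})$ on every network. So can USWC, if all externalities and costs are integers of value at most $n^r$.*

*Proof.* The payoff of $v$, and whether she is best-responding, depend only on $x_v$ and $\bar s_v=\min\{s_v,r+1\}$.

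Let $K$ be a large constant. Initially all players are unmarked and all actions are unfixed. As long as some unmarked player $v$ has at least $K$ closed neighbors with unfixed actions, choose a set $B$ of $K$ of them and branch as follows.

- In one branch, record the condition $\mathbf x(B)\ge r+1$ and mark $v$.
- In each of at most $(K+1)^r$ further branches, fix the actions on $B$ to an assignment with at most $r$ ones.

The leaves partition the profiles. A path from the root has at most $n$ steps of the first kind and at most $n/K$ of the second. The number of leaves is thus at most
$$(2n+1)\,(2eK)^{n/K}\,(K+1)^{rn/K},$$
which is $O(2^{\delta n/2})$ for sufficiently large $K$.

Consider a leaf. A marked player has $\bar s_v=r+1$. For an unmarked player, $\bar s_v$ depends on fewer than $K$ unfixed actions. A circuit with $O(n)$ binary gates can therefore check the recorded conditions and compute all pairs $(x_v,\bar s_v)$. With $O(n)$ more gates, it can test whether the profile is a PSNE or has ESW at least a given $q$.

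The USW is a weighted sum of $O(n)$ bits, one for each player and each possible value of $(x_v,\bar s_v)$. The weights have absolute value at most $n^r$. Form buckets from their digits in base $\lceil\sqrt n\rceil$, as in Lemma 3. There are $O(\sqrt n)$ buckets of total size $O(n)$. The sum of $j$ bits can be computed with $O(j)$ gates, so all bucket sums need $O(n)$ gates. Combining them and comparing the result with $q$ needs $o(n)$ further gates.

Introducing a variable for every gate turns each circuit into a 3-CNF formula with at most $Cn$ variables, where $C$ depends only on $r$ and $K$. Apply Fact 3 with exponent $\delta/(2C)$. By self-reduction, we find a satisfying assignment, if there is one, in time $O^*(2^{\delta n/2})$. Doing so for every leaf, and for the polynomially many candidates $q$, proves the theorem. ∎

## References

- A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. *SODA*, 2015.
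- J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. *FOCS*, 2016.
- J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.
- D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11, 1982.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
- F. V. Fomin, P. A. Golovach, J. Kratochvíl, D. Kratsch, and M. Liedloff. Sort and search: Exact algorithms for generalized domination. *Inf. Process. Lett.* 109, 2009.
- F. V. Fomin, P. A. Golovach, J. Kratochvíl, D. Kratsch, and M. Liedloff. Branch and recharge: Exact algorithms for generalized domination. *Algorithmica* 61, 2011.
- M. Gilboa. A characterization of complexity in public goods games. *ICALP*, 2024.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
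- R. Impagliazzo, S. Lovett, R. Paturi, and S. Schneider. 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512, 2014.
- R. Impagliazzo, R. Paturi, and S. Schneider. A satisfiability algorithm for sparse depth two threshold circuits. *FOCS*, 2013.
- L. Kozma and J. Tan. Faster exponential algorithms for cut problems via geometric data structures. arXiv:2506.22281, 2025.
- V. Lagerkvist and M. Wahlström. Which NP-hard SAT and CSP problems admit exponentially improved algorithms? arXiv:1801.09488, 2018.
- A. Maiti and P. Dey. On parameterized complexity of binary networked public goods game. *AAMAS*, 2022.
- R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54, 2005.
- J. A. Telle. Complexity of domination-type problems in graphs. *Nordic J. Comput.* 1, 1994.
- Y. Yang and J. Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916, 2020.
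- S. Yu, K. Zhou, P. J. Brantingham, and Y. Vorobeychik. Computing equilibria in binary networked public goods games. *AAAI*, 2020.
- *A refutation of #ETH via ring CSPs, and its algorithmic consequences.* arXiv:2612.34699, 2026.
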